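# A de Finetti Theorem for Motif Counts in Statistical Relational Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational model is projective if its predictions about a group of individuals do not depend on the size of the surrounding population. Many relational models score their data through counts of small substructures, and projectivity has been characterized for certain log-linear models of this kind. Here we allow the probability of the data to be an arbitrary function of the counts, which may change with the population size. Our one assumption is finite energy, which holds whenever the data are observed through independent noise. We show that, for relations of any arity, such a model is projective if and only if it is a mixture of block models over the observed attributes. The result is robust: under every other projective model of finite energy, two data sets on $n$ individuals with identical counts can differ in log-probability by order $n^s$, where $s\ge2$ is an exponent that we determine exactly. We also show that projective Markov logic networks of finite energy are block models, even with arbitrary quantifiers and size-dependent weights. Both characterizations fail without finite energy.

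## 1 Introduction

Statistical relational models describe the attributes of individuals and the relations between them. Two properties make such a model practical. The first is that the probability of the data depends only on how often each small pattern occurs, as in exponential random graph models (ERGMs) [7] and quantifier-free Markov logic networks (MLNs) [19]. The second is projectivity: the model for $n$ individuals is the marginal of the model for any larger population. Projectivity lets us fit a model to a random subsample and answer queries without knowing the population size.

These properties are difficult to combine. Shalizi and Rinaldo [20] showed that an exponential family is projective at all values of a size-independent parameter exactly when its statistics have separable increments, which excludes the usual triangle and star models. Jaeger and Schulte [10] singled out the models that are determined by substructure counts and gave a sufficient condition for an MLN to be projective. They later represented all projective families through latent variables [11]. Malhotra and Serafini [17] characterized the projective two-variable MLNs as block models, and Weitkämper [22] points to general MLNs as the remaining case. Meanwhile, count-based models have been extended with size-dependent weights [12, 18], nonlinear energies [2], and arbitrary distributions over the counts [14]. To our knowledge it has remained open whether this freedom yields richer projective models.

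In this paper we ask which projective families are determined by counts in any way at all. This is a question of de Finetti type. For the edge count of a graph, de Finetti's theorem gives the mixtures of Erdős–Rényi graphs, and the row and column sums of a binary matrix lead to Rasch models [15]. The general theory of such results [4] requires a statistic that can be updated from its previous value and the new data, as transition counts can [3]. Triangle counts already lack this property. Moreover, finitely many subgraph densities identify any given stochastic block model with hidden classes [16], so counts do carry information about latent structure.

We show that, under finite energy, the answer is exactly the mixtures of block models, in which nothing is hidden except a global parameter. Counting patterns larger than the arity of the relations therefore adds nothing. For every other family we find the exact order of the largest log-probability gap between data sets with equal counts. We then characterize the projective MLNs with quantifiers and size-dependent weights. The log-linear results of [17, 20] do not assume finite energy, but in our setting the assumption cannot be dropped.

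## 2 Background

In this section we introduce relational worlds and the models that we compare. We write $[n]=\{1,\dots,n\}$, $H$ for entropy, and $\psi(\ell)=\log\sum_a e^{\ell(a)}$ for the log-partition function of a vector $\ell$. Logarithms of vectors are taken entrywise. The letter $C$ denotes constants that do not depend on the number of individuals.

### 2.1 Relational Worlds

Fix finitely many relation symbols with arities between $1$ and $r$. Any of them may be declared symmetric, or restricted to distinct arguments, so that simple graphs and hypergraphs are included. A *world* $\omega$ on a set of individuals assigns a truth value to every ground atom.

For a set $S$ of individuals with $1\le|S|\le r$, the *cell* $\omega_S$ lists the values of the atoms whose set of arguments is exactly $S$. The cells with $|S|=s$ form *layer* $s$. Layer $r$ is the *top layer*, and the remaining layers form the *lower world*. We write $\omega|_S$ for the restriction of $\omega$ to $S$, and call $\omega_{\partial S}=(\omega_T)_{\emptyset\ne T\subsetneq S}$ the *boundary* of $S$.

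A cell is *null* if all its atoms are false. In a disjoint union $\omega\sqcup\omega'$, every cell that meets both parts is null. The *truncation* $\omega^{\le s}$ sets the layers above $s$ to null. We use only that cells range freely over finite sets and that relabelling preserves the null value. Our arguments therefore also apply to truncated worlds, with $s$ in place of $r$.

Fix $k\ge r$. The *$k$-counts* of $\omega$ record, for each world on $[k]$, how many tuples of $k$ distinct individuals induce it. Normalizing them gives a probability vector $\mu(\omega)$.

A *motif* $F$ is a world on $v(F)\in[k]$ individuals whose non-null cells cover all the individuals and form a connected hypergraph. Let $\mathcal F$ contain one motif from each isomorphism class. An *embedding* of $F$ in $\omega$ is an injection that carries each non-null cell of $F$ to an equal cell. We let $\tau_F(\omega)$ be the fraction of injections that are embeddings, and $c_F(\omega)$ the number of embeddings divided by the number of automorphisms of $F$. The vector $c(\omega)$ is integral, and $\tau(\omega)$ is linear in $\mu(\omega)$. Appendix A collects the relations between these statistics.

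### 2.2 Projective Families

A *projective family* $P=(P_n)$ consists of laws on the worlds on $[n]$ that are invariant under relabelling and consistent under restriction. It defines a random world on $\mathbb N$, which has the following representation.

**Theorem 2.1 (Aldous–Hoover–Kallenberg).** *There are independent variables $U_T$, uniform on $[0,1]$ and indexed by the sets $T\subset\mathbb N$ with $|T|\le r$, and measurable functions $f_1,\dots,f_r$, with the following property. For every injection $\iota:[s]\to\mathbb N$, the cell $\omega_{\iota([s])}$, relabelled to $[s]$, almost surely equals $f_s((U_{\iota(J)})_{J\subseteq[s]})$.*

*Proof.* See [1, 9] and [13], Theorem 7.22. ∎

We fix such a representation and set
$$W_S(a)=P(\omega_S=a\mid U_T,\ T\subsetneq S).$$
Given all $U_T$ with $|T|<s$, the layers below $s$ are determined, and the cells of layer $s$ are independent with laws $W_S$.

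**Definition 2.2 (Finite Energy).** A projective family has *finite energy* if there is a $\delta>0$ such that $P_n(\omega_S=a\mid \omega_T,\ T\not\supseteq S)\ge\delta$ for all $n$, $S$, and $a$.

Any projective family acquires finite energy if each cell is independently replaced by a uniform value with a fixed positive probability. Finite energy also passes to truncations.

**Lemma 2.3.** *If $P$ has finite energy, then $W_S\ge\delta$ almost surely, $|\log P_n(\omega)|\le Cn^r$, and*
$$|\log P_n(\omega)-\log P_n(\omega')|\le\log(1/\delta)\,\#\{S:|S|\le r,\ \omega|_S\ne\omega'|_S\}.\tag{2.1}$$

Proofs that do not follow their statements are given in Appendix B.

### 2.3 Block Models

A *kernel* $q$ assigns to each boundary $b$ a law $q(\cdot\mid b)$ for the cell that it bounds, in a way that commutes with relabelling. Its *block model* draws the layers in increasing order, so that $\omega$ has probability $\prod_Sq(\omega_S\mid\omega_{\partial S})$. For simple graphs this is the Erdős–Rényi model. For graphs with vertex attributes it is the stochastic block model with observed classes.

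A family of finite energy has the random kernel
$$\mathbf q(a\mid b)=P(\omega_S=a\mid\omega_{\partial S}=b,\ U_\emptyset)\ge\delta .$$

**Definition 2.4 (Latent Order).** Layer $j$ is a *block layer* if $W_S=\mathbf q(\cdot\mid\omega_{\partial S})$ almost surely for $|S|=j$. The *latent order* of $P$ is the largest $j$ for which layer $j$ is not a block layer, or $0$ if there is none.

Layer $1$ is always a block layer, so the latent order is never $1$. If all layers above $s$ are block layers, then integrating them out from the top gives
$$P_n(\omega)=\mathbb E\big[P(\omega^{\le s}\mid U_\emptyset)\,Q_{\mathbf q}(\omega)\big],\qquad Q_q(\omega)=\prod_{|S|>s}q(\omega_S\mid\omega_{\partial S}).\tag{2.2}$$
In particular, a family of latent order $0$ is a mixture of block models.

We will probe $P$ with block models that have hidden colours. A *template* $\Gamma=(\alpha,g)$ colours the individuals independently from a law $\alpha$ on a finite set. It then draws each cell, layer by layer, from a law $g_t$ that depends on the cell's *type* $t$, meaning its colours and its boundary. Again $g$ must commute with relabelling.

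The templates on a fixed colour set form a polytope, whose relative interior consists of the *positive* templates, those with no zero entries. We write $p_t(\Gamma)$ for the probability that $[r]$ has type $t$, and $\mu(\Gamma)$ and $\tau(\Gamma)$ for the expected statistics of a sample. By Chebyshev's inequality, the statistics of large samples converge to these values. Finally, $\mathcal K$ denotes the closure of the set of all $\tau(\Gamma)$.

## 3 Sufficiency for Projective Families

### 3.1 The Count Gap

We measure the extent to which counts fail to determine probabilities by the *count gap*
$$\Delta_k(n)=\max\Big\{\log\frac{P_n(\omega)}{P_n(\omega')}:\ \omega\text{ and }\omega'\text{ have the same }k\text{-counts}\Big\}.$$
Our main result shows that its order of growth does not depend on $k$.

**Theorem 3.1 (The Sufficiency Theorem).** *Let $P$ be a projective family with finite energy and latent order $s$, and let $k\ge r$. If $s=0$, then $\Delta_k(n)=0$ for all $n\ge k$. Otherwise $2\le s\le r$, and there are constants $C_1,C_2>0$, depending on $P$ and $k$, such that for all large $n$,*
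$$C_1n^s\le\Delta_k(n)\le C_2n^s .$$

The latent order is thus independent of the chosen representation. We also obtain the characterization that we set out to find.

**Corollary 3.2.** *For a projective family with finite energy, the following are equivalent.*

1. *For some $k$ and infinitely many $n$, $P_n$ is a function of the $k$-counts.*
2. *For some $k$, $\liminf_n\Delta_k(n)/n^2=0$.*
3. *$P$ is a mixture of block models.*
4. *For all $n\ge r$, $P_n$ is a function of the $r$-counts.*

*Proof.* Theorem 3.1 and Equation 2.2 give $2\Rightarrow3$. The implications $3\Rightarrow4\Rightarrow1\Rightarrow2$ are immediate. ∎

The rest of this section develops the proof of Theorem 3.1.

### 3.2 From Counts to Densities

A function of the counts need not be continuous in them, and could even depend on their last digits. We remove this difficulty by showing that a small part of a world can absorb any small discrepancy in the counts exactly.

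**Lemma 3.3 (The Absorption Lemma).** *There is a $\kappa>0$ such that, for all large $m$, there are worlds $A_d$ on $[m]$ satisfying $c(A_d)=c(A_0)+d$, one for every integer vector $d$ with $|d_F|\le\kappa m^{v(F)}$ for all $F\in\mathcal F$.*

By Equation 2.1, overwriting a small part of a world has little effect on its normalized log-probability. This leads to the following form of continuity.

**Definition 3.4 (Potential).** A continuous function $\Psi$ on $[0,1]^{\mathcal F}$ is a *potential* for $P$ if, as $n\to\infty$ in some infinite set $\mathcal N$,
$$\max_\omega\Big|\tbinom nr^{-1}\log P_n(\omega)-\Psi(\tau(\omega))\Big|\to0 .$$
It is *linear* if there is a vector $\phi$ with $\Psi(\tau(\Gamma))=\phi\cdot\mu(\Gamma)$ for all templates $\Gamma$.

**Lemma 3.5 (The Descent Lemma).** *Suppose that $P$ has finite energy, that all layers above $s\ge1$ are block layers, and that $\liminf_n\Delta_k(n)/n^s=0$. Then the truncation of $P$ to $s$ layers has a potential, with normalization $\binom ns$.*

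### 3.3 Supporting Kernels

An *array* $g=(g_S)$ on $[m]$ specifies a law for each top cell. Given an array $g$, a lower world $x$, and a law $\alpha$ on $[m]$, we define a template $\Gamma[\alpha,x,g]$ with colour set $[m]$. Call a set of individuals *rainbow* if its colours are distinct. A rainbow set copies the cell of $x$, or draws from the law in $g$, that is indexed by its colours. All other cells are null.

Controlling the latent variables below the top layer costs only $O(n^{r-1})$ in log-probability. Almost every value of these variables therefore gives a lower bound on the potential.

**Lemma 3.6 (The Blow-up Lemma).** *Let $P$ have finite energy and a potential $\Psi$. Let $x$ and $W$ be its random lower world and top array on $[m]$. Almost surely, for all $\alpha$ and $g$,*
$$\Psi\big(\tau(\Gamma[\alpha,x,g])\big)\ge r!\sum_{|S|=r}\Big(\prod_{i\in S}\alpha_i\Big)\,g_S\cdot\log W_S-C\sum_i\alpha_i^2,$$
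*where $C$ depends only on $r$ and $\delta$.*

In the limit these bounds are attained, and by properly normalized kernels.

**Lemma 3.7 (The Support Lemma).** *Let $P$ have finite energy and a potential $\Psi$. Let $\Gamma$ be a positive template such that $\Psi$ is Lipschitz on a neighbourhood of $\tau(\Gamma)$ in $\mathcal K$. Then there are vectors $w_t\ge\log\delta$, indexed by the types of $[r]$ and commuting with relabelling, such that $\psi(w_t)=0$ and*
$$\Psi(\tau(\Gamma'))\ge\sum_tp_t(\Gamma')\,g'_t\cdot w_t\tag{3.1}$$
*for every $\Gamma'=(\alpha',g')$ that differs from $\Gamma$ only in its colour weights and top kernel. Equality holds at $\Gamma'=\Gamma$.*

Differentiating Equation 3.1 will force a positive combination of log-partition functions to be a polynomial. Equations that place a log-partition function in the span of given statistics also characterize when a marginal remains in an exponential family, and Gaussian models solve them [21]. For finite cells our equation has only trivial solutions.

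**Lemma 3.8 (The Rigidity Lemma).** *Let $p_t$ and $\ell_t(a)$ be finitely many real polynomials on a relatively open convex set $\Lambda$, with every $p_t>0$ on $\Lambda$. If $\sum_tp_t\,\psi(\ell_t)$ is a polynomial on $\Lambda$, then every $\ell_t(a)-\psi(\ell_t)$ is constant on $\Lambda$.*

The potential itself need not be polynomial. At a point of differentiability, however, its response to a few added individuals is polynomial in the way that they are attached. This is enough to apply Lemma 3.8.

**Theorem 3.9 (The Layer Theorem).** *If $P$ has finite energy and a potential, then its top layer is a block layer. If the potential is linear, then the kernel of the top layer is not random.*

*Proof of Theorem 3.1.* In Equation 2.2, $Q_{\mathbf q}(\omega)$ depends on $\omega$ only through its $r$-counts. The other factor equals $1$ if $s=0$. Otherwise it lies in $[e^{-Cn^s},1]$, because $W_S\ge\delta$. This gives the upper bounds.

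Now suppose that $s\ge2$ and $\liminf_n\Delta_k(n)/n^s=0$. By Lemma 3.5 the truncation to $s$ layers has a potential. By Theorem 3.9 layer $s$ is a block layer, which contradicts the definition of $s$. ∎

## 4 Example Relational Models

### 4.1 Random Graphs

A graphon model draws independent latent positions $U_i$ and joins $i$ and $j$ with probability $W(U_i,U_j)$. Suppose that $W$ takes values in $[\delta,1-\delta]$ and is not almost everywhere constant. The model then has finite energy and latent order $2$. For every $k$, there are consequently graphs on $n$ vertices with identical $k$-counts whose probabilities differ by a factor $e^{\Omega(n^2)}$.

Any law $R_n$ that depends only on the $k$-counts must therefore satisfy
$$\max_\omega|\log P_n(\omega)-\log R_n(\omega)|\ge\tfrac12\Delta_k(n)=\Omega(n^2).$$
This covers ERGMs on subgraphs of bounded size with size-dependent weights, nonlinear energies, or priors over their parameters. The uniform law on graphs already achieves error $O(n^2)$.

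### 4.2 Markov Logic Networks

A $k$-variable MLN on $[n]$ is a law $R_n(\omega)\propto\exp\sum_i\theta_iN_i(\omega)$. Here $N_i$ counts the satisfying assignments of a first-order formula with equality, without constants, and with at most $k$ variables, free or bound. We allow the real weights, the finite list of formulas, and their quantifier depth to depend on $n$. With quantifiers, $R_n$ need not be a function of the $k$-counts, but the Layer Theorem still applies.

**Theorem 4.1.** *Let $P$ be a projective family with finite energy. Suppose that there are $k$-variable MLNs $R_n$ with $\max_\omega|\log P_n(\omega)-\log R_n(\omega)|=o(n)$ along an infinite set of sizes. Then $P$ is a block model. Conversely, every block model with a positive kernel is a quantifier-free $r$-variable MLN with fixed weights.*

### 4.3 Models without Finite Energy

With probability $\frac12$, draw a uniform graph. Otherwise, assign each vertex to one of two sides by a fair coin, and join all pairs on opposite sides. This family is projective and has full support, with
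$$P_n(\omega)=2^{-\binom n2-1}+2^{-n}\,\mathbf 1\{\text{every triple spans an even number of edges}\}.$$
It is a function of the $3$-counts. It is also an MLN with one quantified sentence and a size-dependent weight. Yet it is not a mixture of Erdős–Rényi models, since with probability $\frac12$ the infinite graph has edges but no triangle. Finite energy therefore cannot be weakened to full support in Corollary 3.2 or Theorem 4.1.

## 5 Discussion

We have characterized the projective models of finite energy that are determined by counts of bounded substructures. The conflict between projectivity and dependence has mostly been studied for log-linear models, but it persists when the log-linear form is abandoned. An arbitrary, size-dependent function of the counts can add a prior over the block kernel, and nothing more. Quantified features in an MLN cannot add even that.

Our lower bound concerns the worst case over worlds. It says nothing about approximation in total variation, where atypical worlds carry little weight. Its constant comes from a compactness argument, so it also does not tell us how quickly $k$ must grow with $n$ to close the count gap. Finally, models with deterministic structure, such as that of Section 4.3, lie outside our characterization and remain to be classified.

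## Appendix A: Count Transformations

For graphs, parts (a) and (d) of the following lemma go back to Whitney [23] and to Erdős, Lovász, and Spencer [5]. We include the arguments for relational worlds.

**Lemma A.1.**

(a) *The vector $c$ is additive over disjoint unions, and together with $n$ it determines the $k$-counts.*

(b) *There is a polynomial map $\Pi$ with $\mu(\Gamma)=\Pi(\tau(\Gamma))$ for all templates. For worlds on $[n]$, $\mu(\omega)=\Pi(\tau(\omega))+O(1/n)$, and $\tau(\omega)$ is within $O(1/n)$ of $\mathcal K$.*

(c) *The vectors $\mu(\Gamma)$ span the space of vectors that are invariant under relabelling.*

(d) *For all large $M$, the map $\Gamma\mapsto\tau(\Gamma)$ has a surjective derivative on a dense open set of the templates with $M$ colours.*

*Proof.* (a) Additivity follows from connectedness. Writing $\mathbf 1\{\omega_S\text{ is null}\}$ as one minus the indicators of the other values expresses the $k$-counts through embedding counts of possibly disconnected worlds. The product of the embedding counts of $F_1$ and $F_2$ equals that of $F_1\sqcup F_2$, plus those of their compatible overlaps. The overlaps have fewer individuals, so induction on the number of individuals proves the claim.

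(b) Under a template, disjoint sets of individuals are independent, so embedding probabilities factor over connected components. The expansion in (a) then gives $\Pi$. A world $\omega$ defines a template $\Gamma[\alpha,x,g]$ with uniform $\alpha$ and point masses $g$. Its statistics differ from those of $\omega$ only through repeated colours, which have probability $O(1/n)$.

(c) Suppose that an invariant $\phi$ is orthogonal to every $\mu(\Gamma)$. Build a template from a world $\omega$ on $[k]$, with variable weights $\alpha$. Then $\phi\cdot\mu(\Gamma)$ is a homogeneous polynomial in $\alpha$ that vanishes identically. Its coefficient of $\alpha_1\cdots\alpha_k$ is $k!\,\phi(\omega)$, so $\phi=0$.

(d) The functions $\tau_F$ are linearly independent on the worlds on $[k]$. Indeed, in a nontrivial combination choose a motif with the fewest non-null cells, and evaluate at that motif padded with null individuals. Only its own term survives.

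By (c), there are therefore templates $\Gamma_j$ whose vectors $\tau(\Gamma_j)$ form a basis of $\mathbb R^{\mathcal F}$. Take their disjoint union with total weights $u_j$, and give the remaining weight to a colour whose cells are all null. Then $\tau_F=\sum_ju_j^{v(F)}\tau_F(\Gamma_j)$. The Jacobian in $u$ is invertible when the $u_j$ are equal and positive. Some maximal minor of the derivative of $\tau$ is thus a nonzero polynomial on the polytope of templates, which proves the claim. ∎

## Appendix B: Proofs

### Proof of Lemma 2.3

Let $\mathcal D$ be a family of cells that is closed under taking nonempty subsets, and let $N$ be the number of remaining cells. Reveal the cells of $\mathcal D$, and then the others in order of size. None of the latter is contained in a cell revealed before it. Hence
$$\delta^NP(\omega_{\mathcal D})\le P_n(\omega)\le P(\omega_{\mathcal D}).$$
Taking $\mathcal D=\emptyset$ bounds $|\log P_n|$. Taking $\mathcal D=\{S:\omega|_S=\omega'|_S\}$ gives Equation 2.1.

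Now fix $s$, a value $a$, and a box $B=\prod_{J\subsetneq[s]}B_J$ of positive volume. Colour $sn$ individuals with $s$ colours, $n$ of each. Let $Y$ be the fraction of rainbow $s$-sets whose cell, labelled by the colours, equals $a$. Finite energy and the Azuma–Hoeffding inequality give $P(Y\le\delta-\eta)\le e^{-2\eta^2n^s}$.

Let $E$ be the event that $U_T\in B_J$ for every rainbow $T$ with colour set $J\subsetneq[s]$. Then $P(E)\ge e^{-O(n^{s-1})}$, so $\liminf_n\mathbb E[Y\mid E]\ge\delta$. But $\mathbb E[Y\mid E]$ is the average of $W_{[s]}(a)$ over $B$. Since $B$ was arbitrary, $W_{[s]}(a)\ge\delta$ almost surely. ∎

### Proof of Lemma 3.3

Fix a motif $F$ on $[v]$ and positive integers $n_1,\dots,n_v$. For each subset $I$ of the non-null cells of $F$, form a world with $n_i$ individuals of colour $i$. A rainbow set copies the corresponding cell of $F$ if that cell lies in $I$, and all other cells are null. Let $A^+$ and $A^-$ be the disjoint unions of these worlds over the sets $I$ that omit an even and an odd number of cells, respectively. They have equally many individuals.

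Let $F'$ be a motif. By inclusion–exclusion, its number of embeddings in $A^+$ minus its number in $A^-$ counts certain embeddings in the world with no cell omitted. These are the embeddings under which the non-null cells of $F'$ project onto all the non-null cells of $F$. Such an embedding uses all $v$ colours. If $v(F')=v$, its projection is an isomorphism. Therefore $c_{F'}(A^+)-c_{F'}(A^-)$ equals $\prod_in_i$ for $F'=F$, and vanishes for all other motifs with $v(F')\le v$.

Let $m_v=L^{v-k-1}m$ for a large constant $L$. For each $F$ on $v$ individuals and each $j\ge0$ with $2^j\le m_v^v$, choose powers of two $n_i\le2^{1+j/v}$ with product $2^j$. Place both of the resulting worlds $A^+$ and $A^-$ in $A_0$. By summing a geometric series, the pieces for motifs of size $v$ use at most $Cm_v$ individuals, with $C$ independent of $L$. For large $L$ they all fit in $[m]$, and we pad with null individuals.

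Replacing a piece $A^-$ by $A^+$, or the reverse, changes $c_F$ by $\pm2^j$. By binary expansion we can change $c_F$ by any integer of magnitude at most $m_v^v$, without affecting the other motifs of size at most $v$. We make these corrections in increasing order of $v$. The earlier corrections change a count of size $v$ by at most $\sum_{u<v}(Cm_u)^v$, which is at most $m_v^v/2$ for large $L$. Every $d$ with $|d_F|\le m_{v(F)}^{v(F)}/2$ is thus attained. ∎

### Proof of Lemma 3.5

Let $n$ range over a set on which $\Delta_k(n)=o(n^s)$. For a truncated world $x$, write $P(x)$ for its probability under the truncated family. We claim that for any sequences $x,x'$ of truncated worlds on $[n]$,
$$\tau(x)-\tau(x')\to0\quad\Longrightarrow\quad\log P(x)\le\log P(x')+o(n^s).\tag{B.1}$$

This suffices. The functions $\binom ns^{-1}\log P$ are bounded, and by Equation B.1 they are asymptotically equicontinuous in $\tau$. A diagonal argument makes them converge on samples from a countable family of templates whose densities are dense in $\mathcal K$. The limit is uniformly continuous, so it extends to $\mathcal K$ and then continuously to the cube. Equicontinuity and Lemma A.1(b) make the convergence uniform.

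*Preparing the worlds.* Restricting a world to a suitable subset of any prescribed linear size changes $\mu$ by $o(1)$, as a random subset shows. Delete $\lceil\epsilon n\rceil$ individuals from each of $x$ and $x'$ in this way. Replace them by a disjoint copy of one typical, uniformly random truncated world. This preserves the hypothesis of Equation B.1 and changes each log-probability by $O(\epsilon n^s)$. Since $\epsilon$ is arbitrary, we may assume that every truncated world on $[r]$ has frequency at least some $\gamma>0$ in $x$.

Fix a small $\eta>0$ and let $m=\lceil\eta n\rceil$. Restrict $x$ and $x'$ as above to worlds $\bar x$ and $\bar x'$ on $n-m$ individuals. Let $A_d$ be the untruncated worlds of Lemma 3.3, and set $\tilde x=\bar x\sqcup A_0^{\le s}$.

*Choosing a kernel.* Partition the kernels for the layers above $s$ with entries at least $\delta$ into $n^{O(1)}$ sets of diameter at most $n^{-r}$. One of these sets has conditional probability at least $n^{-O(1)}$ of containing $\mathbf q$, given $\tilde x$. Fix $q$ in that set. Across the set, $\log Q_q(\omega)$ varies by $O(1)$. Equation 2.2 thus gives
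$$P_n(\omega)\ge n^{-O(1)}P(\tilde x)\,Q_q(\omega)\qquad\text{whenever }\omega^{\le s}=\tilde x.\tag{B.2}$$

*Filling the upper layers.* We extend $\bar x$ and $\bar x'$ to full worlds $\bar\omega$ and $\bar\omega'$, one layer $j>s$ at a time. We maintain two properties: the vectors $\mu$ of the two worlds differ by $o(1)$, and every pattern of the completed layers on $[r]$ has frequency in $\bar\omega$ bounded below in terms of $\gamma$ and $\delta$. Initially these hold by Lemma A.1(b).

Draw layer $j$ of both worlds from one kernel $\tilde q$. Choose it so that, among the ordered $j$-tuples of $\bar\omega\sqcup A_0$ with boundary $b$, the expected fraction with value $a$ is $q(a\mid b)$. The tuples that meet $A_0$ have fixed values and number $O(\eta n^j)$, whereas each boundary occurs in $\Omega(n^j)$ other tuples. For small $\eta$, such a $\tilde q$ therefore exists and has entries at least $\delta/2$.

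By Chebyshev's inequality there is an outcome in which these fractions are within $O(n^{-j/2})$ of $q$, and both vectors $\mu$ are within $o(1)$ of their expectations. The two expectations are the same bounded linear function of the previous vectors, so both properties persist.

*Matching the counts.* The vector $d=c(\bar\omega)-c(\bar\omega')$ satisfies $d_F=o(n^{v(F)})$. By Lemmas 3.3 and A.1(a), the worlds $\omega=\bar\omega\sqcup A_0$ and $\omega'=\bar\omega'\sqcup A_d$ have the same $k$-counts.

The function $q'\mapsto Q_{q'}(\omega)$ is maximized by the empirical fractions. In layer $j$ their Kullback–Leibler divergence from $q$ is $O(n^{-j})$, and there are $O(n^j)$ cells. Hence $Q_{q'}(\omega')=Q_{q'}(\omega)\le CQ_q(\omega)$ for every kernel $q'$. By Equation 2.2,
$$P_n(\omega')\le C\,P(\omega'^{\le s})\,Q_q(\omega).$$
Combining this with Equation B.2 gives $P(\tilde x)\le n^{O(1)}e^{\Delta_k(n)}P(\omega'^{\le s})$. By Equation 2.1, replacing $\tilde x$ by $x$ and $\omega'^{\le s}$ by $x'$ costs $O(\eta n^s)$ in the logarithm. Letting $\eta\to0$ proves Equation B.1. ∎

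### Proof of Lemma 3.6

The pair $(x,W)$ is a measurable function of $Z=(U_J)_{J\subseteq[m],\,|J|<r}$. By the Lebesgue density theorem, almost every value $z$ has the following property. For each $\eta>0$ there is a box $B=\prod_JB_J$ on all but an $\eta$-fraction of which the lower world equals $x(z)$ and $\log W$ is within $\eta$ of $\log W(z)$. Fix such a $z$ and $B$, and write $x,W$ for the values at $z$.

Colour $[n]$ by $\sigma:[n]\to[m]$, and let $\rho$ be the fraction of $r$-sets that are not rainbow. Let $E$ be the event that $U_T\in B_{\sigma(T)}$ for all rainbow $T$ with $|T|<r$. Then $P(E)\ge e^{-O(n^{r-1})}$, uniformly in $\sigma$.

Call a rainbow $r$-set $S$ *good* if its boundary copies that of $\sigma(S)$ in $x$, and the logarithm of its conditional law is within $\eta$ of $\log W_{\sigma(S)}$. Given $E$, each rainbow set is good with probability at least $1-\eta$. With conditional probability at least $\frac12$, at most $2\eta\binom nr$ rainbow sets are not good. There are $e^{O(n^{r-1})}$ lower worlds, so some lower world $\tilde x$ occurs together with this event with probability at least $e^{-O(n^{r-1})}$.

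The top cells are conditionally independent, with all probabilities at least $\delta$. For every top layer $y$ we therefore have
$$\log P_n(\tilde x,y)\ge\sum_{S\text{ rainbow}}\log W_{\sigma(S)}(y_S)-C(\eta+\rho)\tbinom nr-O(n^{r-1}).$$
By Equation 2.1, the same bound holds, with a larger $C$, when $\tilde x$ is replaced by the lower world that $\Gamma[\alpha,x,g]$ assigns to $\sigma$.

Draw $\sigma$ and $y$ from this template and take expectations, noting that $\mathbb E\rho\le\binom r2\sum_i\alpha_i^2$. Divide by $\binom nr$, let $n\to\infty$ in $\mathcal N$, and then let $\eta\to0$. ∎

### Proof of Lemma 3.7

Throughout, $m\to\infty$ in $\mathcal N$. For families of vectors indexed by the top cells of $[m]$, let $\langle f,f'\rangle$ be the average of $f_S\cdot f'_S$. For an array $f$, let $\bar H(f)=-\langle f,\log f\rangle$, and let $\tau(x,f)$ be the mean of $\tau(x,y)$ when the cells of $y$ are drawn independently from $f$. This mean is within $O(1/m)$ of $\tau(\Gamma[\alpha,x,f])$ for uniform $\alpha$. Lemma 3.6 thus gives, for almost every $(x,W)$ and uniformly in $x$, $W$, and $f$,
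$$\Psi(\tau(x,f))\ge\langle f,\log W\rangle-o(1).\tag{B.3}$$
Gibbs' inequality gives $\mathbb E_{y\sim f}\log P_m(x,y)\le-\binom mr\bar H(f)$. Since $\tau(x,y)$ has variance $O(1/m)$, we also have, uniformly,
$$\Psi(\tau(x,f))\le-\bar H(f)+o(1).\tag{B.4}$$

*A typical sample.* Draw colours, a lower world $x$, and a top layer $y$ on $[m]$ from $\Gamma$. Let $g_S$ be the law from which $y_S$ was drawn, and let $e_S(a)=\mathbf 1\{y_S=a\}-g_S(a)$. We index these objects also by ordered tuples $\iota$, through relabelling. Fix outcomes with the following properties.

1. The frequency of each type $t$ tends to $p_t(\Gamma)>0$, and $\tau(x,y)\to\tau(\Gamma)$.
2. For all but an $o(1)$ fraction of $r$-tuples, the distribution of the coloured lower world on a random extension to a $k$-tuple is within $o(1)$ of its conditional law under $\Gamma$, given the type of the $r$-tuple.
3. For each $a$, $m^{-r}\sum_\iota e_\iota(a)\prod_{j=1}^ru_j(\iota)\to0$, uniformly over functions $u_j$ with values in $[0,1]$ that do not depend on $\iota_j$.

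The first two hold with high probability by Chebyshev's inequality. For the third, multilinearity reduces the claim to the $2^{rm^{r-1}}$ choices with values in $\{0,1\}$, and Hoeffding's inequality with a union bound proves it.

Property 3 implies that
$$\tau(x,f-\theta e)-\tau(x,f)\to0,\tag{B.5}$$
uniformly over $|\theta|\le1$ and $f$ for which both are arrays. This is the usual counting argument for cut norms [8]. Replace the top cells of a motif one at a time, and fix the images of the individuals outside the current cell. Each other factor lies in $[0,1]$ and omits some coordinate of that cell. Non-injective maps contribute $O(1/m)$.

*A kernel that explains the sample.* The probability $P_m(x,y)$ is the expectation of $\prod_SW_S(y_S)$ on the event that the lower world is $x$. We may therefore choose $W\ge\delta$ so that Lemma 3.6 holds for $(x,W)$ and $\prod_SW_S(y_S)\ge P_m(x,y)$. Then
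$$\langle g+e,\log W\rangle\ge\Psi(\tau(\Gamma))-o(1).$$

We next show that $W$ gains nothing by fitting the noise $e$. For $0<\theta\le\delta/2$, the family $W-\theta e$ is an array. Equations B.4, B.5, and B.3 give, in turn,
$$\bar H(W-\theta e)\le-\Psi(\tau(x,W))+o(1)\le\bar H(W)+o(1).$$
By Taylor's theorem, $\bar H(W-\theta e)\ge\bar H(W)+\theta\langle e,\log W\rangle-C\theta^2$. Since $\theta$ is arbitrary, $\limsup\langle e,\log W\rangle\le0$, and
$$\langle g,\log W\rangle\ge\Psi(\tau(\Gamma))-o(1).\tag{B.6}$$

*The inequality.* Let $w^m_t$ be the average of $\log W_\iota$ over the tuples of type $t$, and pass to a subsequence on which $w^m_t\to w_t$. Given $\Gamma'$, spread each weight $\alpha'_i$ evenly over the individuals of colour $i$. Apply Lemma 3.6 with these weights and the array that gives the law $g'_t$ to each cell of type $t$. By properties 1 and 2, the limit is Equation 3.1. Equation B.6 gives equality at $\Gamma$.

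*Normalization.* For a tuple $\iota$ of type $t$, let $h_\iota$ be the orthogonal projection of $\log W_\iota-w^m_t$ onto the vectors that sum to zero. Then $h$ is bounded and averages to zero on every type. Since $\Gamma$ is positive, $g+\theta h$ is an array for small $\theta>0$.

The linear term in $\theta$ of $\tau_F(x,g+\theta h)$ pairs each $h_\iota$ with an average over the extensions of $\iota$. By property 2, this average asymptotically depends only on the type of $\iota$, so the linear term is $o(1)$. Hence $\tau(x,g+\theta h)=\tau(\Gamma)+O(\theta^2)+o(1)$, and this point is within $o(1)$ of $\mathcal K$. The Lipschitz assumption and Equations B.3 and B.6 give
$$\theta\langle h,h\rangle=\theta\langle h,\log W\rangle\le O(\theta^2)+o(1).$$
Thus $\langle h,h\rangle\to0$. Because $W_\iota$ sums to one,
$$\log W_\iota=w^m_t+h_\iota-\psi(w^m_t+h_\iota).$$
Averaging over type $t$ shows that $\psi(w^m_t+h_\iota)$ has mean zero. Since $\psi$ is Lipschitz, $\psi(w_t)=0$. ∎

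### Proof of Lemma 3.8

Restrict to the line through any two points of $\Lambda$, with parameter $z$. The functions $E_t(z)=\sum_ae^{\ell_t(a)}$ are entire, of finite order, and positive on $\mathbb R$. On an interval, $\sum_tp_t\log E_t$ equals a polynomial.

Suppose that some $E_t$ vanishes at $z_0\in\mathbb C$, and let $m_t\ge0$ be the multiplicity of $z_0$ as a zero of each $E_t$. Continue the identity analytically along a loop that winds once around $z_0$ and around no other zero. The polynomial is unchanged, while the other side gains $2\pi i\sum_tm_tp_t$. This contradicts the positivity of the $p_t$ on the interval.

No $E_t$ has a zero, so Hadamard's factorization theorem gives $E_t=e^{f_t}$ for a real polynomial $f_t$. Then $\sum_ae^{\ell_t(a)-f_t}=1$ on $\mathbb R$. Any nonconstant exponent is bounded above, and so tends to $-\infty$ as $z\to\infty$. The terms with constant exponents must then sum to one, which leaves no room for other terms. ∎

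### Proof of Theorem 3.9

For an invariant function $\phi$ of worlds on $[k]$ and a template $\Gamma$, define the *field* $\ell_t(a)$ as follows. Clamp the type of $[r]$ to $t$ and its cell to $a$, draw the rest of a world on $[k]$ from $\Gamma$, and take $\binom kr$ times the expectation of $\phi$. The field is polynomial in $\Gamma$ and commutes with relabelling. The derivative of $\phi\cdot\mu(\Gamma)$ along a perturbation $h$ of the top kernel is
$$\sum_tp_t(\Gamma)\,h_t\cdot\ell_t.\tag{B.7}$$
Here a perturbation is any family of zero-sum vectors that commutes with relabelling.

*Step 1: points of differentiability are dense.* Couple samples from two templates on the same colours, one colour and one cell at a time. Their restrictions to an $r$-set differ with probability at most $C\|\Gamma-\Gamma'\|$. By Equation 2.1, $\Psi\circ\tau$ is Lipschitz on each polytope of templates.

Near a positive template at which $\tau$ has a surjective derivative, $\tau$ has a smooth right inverse. So $\Psi$ is Lipschitz on an open set of images of positive templates, and by Rademacher's theorem it is differentiable almost everywhere on that set. Call a positive template $\Gamma_0$ *regular* if $\Psi$ is Lipschitz near $\tau(\Gamma_0)$ and differentiable there. By Lemma A.1(d), the images of the regular templates are dense in $\mathcal K$.

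*Step 2: adding a rare colour.* Fix a regular $\Gamma_0=(\alpha,g)$. Let $\tau_0=\tau(\Gamma_0)$ and $\Psi_0=\Psi(\tau_0)$, and define
$$\phi(\omega)=\Psi_0+\nabla\Psi(\tau_0)\cdot(\tau(\omega)-\tau_0).$$
Then $\Psi(\tau(\Gamma'))=\phi\cdot\mu(\Gamma')+o(\|\tau(\Gamma')-\tau_0\|)$.

Let $\Gamma(\epsilon,\lambda,h)$ have the old colours with weights $(1-\epsilon)\alpha$, and a new colour $*$ with weight $\epsilon$. Sets with no $*$ use the kernel $g+h$, where $h$ perturbs only the top layer. Sets with exactly one $*$ use a kernel $\lambda$, in every layer. All other sets use uniform laws.

We write $p_t$ and $\ell_t$ for the type probabilities and fields of $\Gamma_0$. We write $p^*_t$ and $\ell^*_t$ for the corresponding quantities when individual $1$ has colour $*$, the other colours are drawn from $\alpha$, and $h=0$. Let $D(\lambda)$ be the derivative of $\phi\cdot\mu(\Gamma(\epsilon,\lambda,0))$ at $\epsilon=0$. Then $p^*_t$, $\ell^*_t$, and $D$ are polynomials in $\lambda$. By Equation B.7, the derivative of $D$ along a perturbation $h^*$ of the top layer of $\lambda$ is $r\sum_tp^*_t\,h^*_t\cdot\ell^*_t$.

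Fix a positive $\lambda$. For small $\epsilon>0$, Lemma 3.7 at $\Gamma(\epsilon,\lambda,0)$ gives bounded vectors $w^\epsilon_t$. Test Equation 3.1 at $\Gamma(u\epsilon,\lambda',\epsilon h)$, where $0\le u\le2$ and $\lambda'$ differs from $\lambda$ only in the top layer. Set
$$A^\epsilon=\sum_tp_t\,g_t\cdot w^\epsilon_t,\qquad J^\epsilon(\lambda')=D(\lambda')+rA^\epsilon-r\sum_tp^*_t\,\lambda'_t\cdot w^\epsilon_t .$$
Expanding both sides to first order in $\epsilon$ yields
$$\frac{\Psi_0-A^\epsilon}{\epsilon}+uJ^\epsilon(\lambda')+\sum_tp_t\,h_t\cdot(\ell_t-w^\epsilon_t)\ge-o(1).$$
At $(u,\lambda',h)=(1,\lambda,0)$ the left side is $o(1)$, so its first term is bounded. Choose $\epsilon\to0$ along a sequence on which that term converges to some $\zeta$ and $w^\epsilon\to w$. Then $\psi(w_t)=0$,
$$\Psi_0=\sum_tp_t\,g_t\cdot w_t,\tag{B.8}$$
and, with $J=\lim J^\epsilon$,
$$\zeta+uJ(\lambda')+\sum_tp_t\,h_t\cdot(\ell_t-w_t)\ge0,$$
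with equality at $(1,\lambda,0)$.

Varying $u$ gives $\zeta=J(\lambda)=0$. Varying $h$ shows that $\ell_t-w_t$ is a constant vector, so $w_t=\ell_t-\psi(\ell_t)$ for the types without $*$. Finally, $J$ has an interior minimum at $\lambda$, so $w_t=\ell^*_t-\psi(\ell^*_t)$ for the types with $*$ at individual $1$ only. The equation $J(\lambda)=0$ now reads
$$\sum_tp^*_t\,\psi(\ell^*_t)=\sum_tp^*_t\,\lambda_t\cdot\ell^*_t-\Psi_0-D(\lambda)/r .$$

This holds for every positive $\lambda$, and its right side is polynomial in $\lambda$. By Lemma 3.8, $\ell^*_t-\psi(\ell^*_t)$ does not depend on $\lambda$.

Choose $\lambda$ so that $*$ behaves exactly like an old colour $i$. Then $\ell^*_t$ is the field of $\Gamma_0$ at the type with $*$ replaced by $i$. Consequently $\ell_t-\psi(\ell_t)$ does not depend on the colour of individual $1$. By relabelling, it depends on no colour, and so equals $\log q(\cdot\mid b)$ for a kernel $q$, where $b$ is the boundary in $t$. Equation B.8 and Gibbs' inequality give
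$$\Psi(\tau(\Gamma_0))\le-H_{\Gamma_0}(\omega_{[r]}\mid\omega_{\partial[r]}).\tag{B.9}$$
By Lemma A.1(b), the right side is a continuous function of $\tau(\Gamma_0)$. By Step 1, the inequality extends to every $\tau\in\mathcal K$, with the entropy computed under $\Pi(\tau)$.

*Step 3: comparing entropies.* Draw $\omega$ on $[m]$ from $P$, with lower world $x$ and top array $W$. Given $U_\emptyset$, disjoint sets of individuals are independent. So $\mu(\omega)$ converges in probability to the conditional law of a world on $[k]$ given $U_\emptyset$. Both $\tau(\omega)$ and $\tau(x,W)$ converge to the corresponding point $\tau_\infty\in\mathcal K$. Taking expectations in Equation B.3 with $f=W$ gives
$$\mathbb E\,\Psi(\tau_\infty)\ge-\mathbb E\,H(W_{[r]}).\tag{B.10}$$
Together with Equation B.9, this yields
$$\mathbb E\,\mathrm{KL}\big(W_{[r]}\,\big\|\,\mathbf q(\cdot\mid\omega_{\partial[r]})\big)=H(\omega_{[r]}\mid\omega_{\partial[r]},U_\emptyset)-\mathbb E\,H(W_{[r]})\le0 .$$
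The top layer is therefore a block layer.

*Step 4: linear potentials.* Suppose that $\Psi(\tau(\Gamma))=\phi\cdot\mu(\Gamma)$, where we may take $\phi$ invariant. Then $\Psi=\phi\cdot\Pi$ is Lipschitz on $\mathcal K$, so Lemma 3.7 applies at every positive template. Differentiating Equation 3.1 in the top kernel gives $w_t=\ell_t-\psi(\ell_t)$. The case of equality becomes
$$\sum_tp_t\,\psi(\ell_t)=\sum_tp_t\,g_t\cdot\ell_t-\phi\cdot\mu(\Gamma).$$
By Lemma 3.8, $w_t$ is the same for all positive templates on a given colour set. When all cell laws are uniform, the field depends on neither the colours nor their number. Hence $w_t=\log q(\cdot\mid b)$ for one fixed kernel $q$.

By continuity, $\Psi(\tau)$ is the expectation of $\log q(\omega_{[r]}\mid\omega_{\partial[r]})$ under $\Pi(\tau)$ for all $\tau\in\mathcal K$. Equation B.10 now gives $\mathbb E\,\mathrm{KL}(W_{[r]}\,\|\,q(\cdot\mid\omega_{\partial[r]}))\le0$, so the top kernel is $q$. ∎

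### Proof of Theorem 4.1

We may assume that $k\ge r$. Call a world *generic* if, for every set of fewer than $k$ individuals, each possible extension by one individual is realized. We use the quantifier elimination behind the zero–one law [6]. On generic worlds, if $\chi(\bar x,z)$ is quantifier-free with at most $k$ variables, then the truth of $\exists z\,\chi$ depends only on the equalities and atoms among $\bar x$. By induction, every $k$-variable formula is equivalent on generic worlds to a quantifier-free one.

There are thus invariant vectors $\phi_n$, which absorb the normalizing constants, such that along the given sizes
$$\tbinom nr^{-1}\log P_n(\omega)=\phi_n\cdot\mu(\omega)+o(1),\tag{B.11}$$
uniformly over generic worlds.

Any large world can be made generic by redrawing, uniformly at random, the cells that meet its last $\lceil\sqrt n\rceil$ individuals. Indeed, there are $O(n^k)$ extension requirements, and each fails with probability $e^{-\Omega(\sqrt n)}$. This changes $\mu$ by $o(1)$, and by Equation 2.1 it changes the left side of Equation B.11 by $o(1)$.

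By Lemma A.1(c), we can therefore find generic worlds whose vectors $\mu$ converge to a basis of the invariant vectors. The left side of Equation B.11 is bounded, so $\phi_n$ is bounded. Pass to a subsequence with $\phi_n\to\phi$. Equation B.11 then extends to all worlds, and $\phi\cdot\Pi$ is a linear potential. By Theorem 3.9, the top layer follows a fixed positive kernel $q$.

Writing $0$ for null cells, the lower world $x$ now has log-probability
$$\log P_n(x,0)-\sum_{|S|=r}\log q(0\mid x_{\partial S}).$$
The sum is a weighted count of quantifier-free formulas with $r$ variables. The truncation to $r-1$ layers thus satisfies the same hypothesis, with genericity understood among truncated worlds. The error $o(n)$ is negligible at every layer, so induction shows that $P$ is a block model.

Conversely, for each $j\le r$ and each world on $[j]$ with boundary $b$ and cell $a$, take the formula stating that $j$ distinct individuals induce that world. Give it the weight $\log q(a\mid b)/j!$. The resulting MLN is the block model with kernel $q$. ∎
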